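# A Short Proof of Mason's Representation for Integral Functionals of Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mason (2003) showed that the kernel plug-in estimator of $\int\Phi(f)$ is a sum of independent random variables up to a remainder of explicit order, provided that the kernel is a bounded probability density and $\Phi$ satisfies a smoothness condition of Hölder type. We give a short, self-contained proof of his theorem, with the same rates and no added assumptions. Inserting the observations one at a time turns the remainder into a real martingale plus a term with a deterministic bound. One elementary moment inequality, used twice, then gives both the almost sure rate and the rate in probability.

**Keywords:** Kernel Density Estimators, Integral Functionals, Martingales, Moment Inequalities, Central Limit Theorem.

## 1 Introduction

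Many quantities in nonparametric statistics are integral functionals

$$T(f)=\int_{\mathbb R}\Phi(f(x))\,dx$$

of a Lebesgue density $f$. The standard example is $T_2(f)=\int f^2$. (On their estimation, see Bickel and Ritov, 1988; Birgé and Massart, 1995; Laurent, 1996.) Given i.i.d. observations $X_1,X_2,\ldots$ with density $f$ and a bandwidth $h=h_n>0$, put $K_h(x)=h^{-1}K(x/h)$ and

$$\widehat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad f_h(x)=E\widehat f_h(x).$$

The kernel is subject to two conditions:

(K.i) $0\le K\le\kappa$ for some finite constant $\kappa$;

(K.ii) $\int_{\mathbb R}K(u)\,du=1$.

The main theorem of Mason (2003) bounds the error made in linearizing $T(\widehat f_h)$ about $f_h$, for an arbitrary density $f$. His proof dominates this error by a power of the $L_{1+\alpha}(\mathbb R)$ norm of $\widehat f_h-f_h$, where $\alpha$ is the Hölder exponent. The norm then requires two separate tools: the inequality of McDiarmid (1989) for its fluctuations, and that of von Bahr and Esseen (1965) for its mean. Later work on plug-in estimators by Mason, Nadaraya and Sokhadze (2010) and by Singh and Póczos (2014) also rests on McDiarmid's inequality. Such norms can alternatively be handled by tail bounds for martingales in smooth Banach spaces (Pinelis, 1994; Luo, 2019), which moves the work into the proofs of those bounds.

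In this note we show that the norm can be bypassed, and both tools with it. We use a telescoping sum that Jourdain and Tse (2021) employed to prove central limit theorems for functionals of empirical measures, together with a moment inequality for real martingales (Rio, 2009), whose short proof is included. Neither device is ours. What we add is the observation that the resulting martingale increments are controlled by the moments of a kernel sum *at a single point*, which the same inequality supplies. This yields exactly Mason's rates.

The complete proof is in Section 2.1. The rest of the note recovers his refined remainder bound, his central limit theorem and his law of large numbers, and ends with the case of $T_2$.

## 2 The Representation

Throughout, $\Phi$ is continuously differentiable on $[0,\infty)$, with $\Phi(0)=0$ and derivative $\Phi_1$. Thus $T(g)$ is finite for every bounded density $g$. Define $R_n$ by

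$$T(\widehat f_h)-T(f_h)=S_n(h)+R_n,\qquad S_n(h)=\int_{\mathbb R}\Phi_1(f_h)\,(\widehat f_h-f_h)\,dx. \tag{1}$$

The term $S_n(h)$ is an average of $n$ centered i.i.d. random variables. To bound $R_n$ we assume:

(H) $|\Phi_1(v)-\Phi_1(u)|\le C|v-u|^\alpha$ for all $u,v\ge0$, where $C>0$ and $0<\alpha\le1$.

**Theorem 1** (Mason, 2003). *Let (K.i), (K.ii) and (H) hold. Then, for every density $f$ and every sequence of positive constants $h=h_n$,*

$$R_n=O\left(\left(\frac{(\log n)^{(1+\alpha)/2}}{n^{(1-\alpha)/2}}+1\right)\frac1{(nh)^\alpha}\right)\quad\text{a.s.} \tag{2}$$

*and*

$$R_n=O_p\left(\frac1{(nh)^\alpha}\right). \tag{3}$$

**Corollary 1** (Mason, 2003). *Suppose, in addition, that $h=h_n\le1$ and*

$$C_\alpha:=\sup_{0<h\le1}\int_{\mathbb R}f_h(x)^{(1+\alpha)/2}\,dx<\infty.$$

*Then*

$$R_n=O\left(\frac{(\log n)^{(1+\alpha)/2}}{n^{(1+\alpha)/2}h^\alpha}+\frac1{(nh)^{(1+\alpha)/2}}\right)\ \text{a.s.}\qquad\text{and}\qquad R_n=O_p\left(\frac1{(nh)^{(1+\alpha)/2}}\right). \tag{4}$$

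**Remark 1.** Mason takes $\Phi(u)=u\phi(u)$ with $\phi$ twice continuously differentiable. He assumes that $|\Phi''|\le\varphi'$, where $\varphi$ is positive, nondecreasing and Hölder of order $\alpha$. This implies (H), because for $u<v$,

$$|\Phi_1(v)-\Phi_1(u)|\le\int_u^v\varphi'(t)\,dt\le\varphi(v)-\varphi(u)\le C(v-u)^\alpha.$$

Hence Theorem 1 contains his Theorem 1 in full. If the hypotheses are given only on a subinterval containing $0$ and the values of $\widehat f_h$ and $f_h$, continue $\Phi_1$ as a constant to its right. This affects neither (H) nor $R_n$.

### 2.1 Proof of Theorem 1

Let $m\ge2$ be an even integer, and write $\|V\|_m=(EV^m)^{1/m}$ for a real random variable $V$. The following lemma is a special case of Theorem 2.1 of Rio (2009). Its proof is the standard computation behind the smoothness of the $L_m$ norm (compare Pinelis, 1994).

**Lemma 1.** *If $V_1,\ldots,V_n$ are bounded real martingale differences with $\|V_k\|_m\le\delta$ for all $k$, then $\|V_1+\cdots+V_n\|_m\le\delta\sqrt{mn}$.*

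*Proof.* Put $U=V_1+\cdots+V_{k-1}$. It suffices to show that $\|U+V_k\|_m^2\le\|U\|_m^2+m\delta^2$, and we may suppose that $\|U\|_m>0$. The polynomial $Q(t)=E(U+tV_k)^m$ is convex and $Q'(0)=mE(U^{m-1}V_k)=0$, so $Q\ge Q(0)>0$. Therefore $N=Q^{2/m}$ is smooth, with $N'(0)=0$. Using $2/m\le1$ and then Hölder's inequality,

$$N''\le\frac2m\,Q^{2/m-1}Q''=2(m-1)\,Q^{2/m-1}E\left[(U+tV_k)^{m-2}V_k^2\right]\le2m\delta^2.$$

Hence $N(1)\le N(0)+m\delta^2$. □

**The decomposition.** Fix $n$ and set

$$\varepsilon=\frac\kappa{nh},\qquad Y_k(x)=\frac{K_h(x-X_k)-f_h(x)}n,\qquad W_k=Y_1+\cdots+Y_k.$$

Both $K_h(\cdot-X_k)$ and $f_h$ are densities with values in $[0,\kappa/h]$, so

$$EY_k(x)=0,\qquad |Y_k(x)|\le\varepsilon,\qquad\int_{\mathbb R}|Y_k|\,dx\le\frac2n. \tag{5}$$

The functions $g_k=f_h+W_k$ are convex combinations of these densities, and they lead from $g_0=f_h$ to $g_n=\widehat f_h$. Telescoping in (1) gives $R_n=\sum_{k=1}^n(d_k+r_k)$, where

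$$d_k=\int_{\mathbb R}\{\Phi_1(g_{k-1})-\Phi_1(f_h)\}\,Y_k\,dx,\qquad r_k=\int_{\mathbb R}\{\Phi(g_k)-\Phi(g_{k-1})-\Phi_1(g_{k-1})Y_k\}\,dx.$$

By the mean value theorem, (H) and (5),

$$|r_k|\le C\int_{\mathbb R}|Y_k|^{1+\alpha}dx\le\frac{2C}n\,\varepsilon^\alpha. \tag{6}$$

**The martingale.** The function $g_{k-1}$ depends only on $X_1,\ldots,X_{k-1}$, while $Y_k$ is centered and independent of these variables. By Fubini's theorem, the $d_k$ are bounded martingale differences. By (H), they satisfy $|d_k|\le C\int|W_{k-1}|^\alpha|Y_k|\,dx$.

For each fixed $x$, Lemma 1 and (5) give $\|W_{k-1}(x)\|_m\le\varepsilon\sqrt{mn}$. Since $\alpha\le1$, it follows that $E|W_{k-1}(x)|^{\alpha m}\le(\varepsilon\sqrt{mn})^{\alpha m}$. Now apply Hölder's inequality for the measure $|Y_k|\,dx$, whose mass is at most $2/n$, and use the independence of $W_{k-1}$ and $Y_k$:

$$Ed_k^m\le C^m\left(\frac2n\right)^{m-1}\int_{\mathbb R}E|W_{k-1}(x)|^{\alpha m}\,E|Y_k(x)|\,dx\le\left\{\frac{2C}n\left(\varepsilon\sqrt{mn}\right)^\alpha\right\}^m. \tag{7}$$

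**Conclusion.** Apply Lemma 1 to the $d_k$, and sum (6) over $k$. This gives

$$\|R_n\|_m\le2C\left(\frac{m^{(1+\alpha)/2}}{n^{(1-\alpha)/2}}+1\right)\left(\frac\kappa{nh}\right)^\alpha=:B_n(m). \tag{8}$$

Taking $m=2$ proves (3). For $n\ge2$ and $m=2\lceil\log n\rceil$, Markov's inequality gives

$$P\{|R_n|>eB_n(m)\}\le e^{-m}\le n^{-2},$$

and (2) follows from the Borel–Cantelli lemma. □

### 2.2 Proof of Corollary 1

We center $R_n$ by the usual leave-one-out argument (compare Dung, 2019, Proposition 5.1). Let $R_n^{(k)}$ be the remainder in (1) when $\widehat f_h$ is replaced by $\widehat f_h-Y_k$. By symmetry, $R_n-R_n^{(k)}$ has the same law as $R_n-R_n^{(n)}=d_n+r_n$. Thus (6) and (7) give

$$\|R_n-R_n^{(k)}\|_m\le\frac{4C}n\left(\varepsilon\sqrt{mn}\right)^\alpha.$$

Let $E_k$ denote conditional expectation given $X_1,\ldots,X_k$. Since $R_n^{(k)}$ does not involve $X_k$,

$$(E_k-E_{k-1})R_n=(E_k-E_{k-1})\big(R_n-R_n^{(k)}\big).$$

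These martingale differences sum to $R_n-ER_n$, and their norms are at most twice the preceding bound. By Lemma 1,

$$\|R_n-ER_n\|_m\le8C\left(\frac\kappa h\right)^\alpha\left(\frac mn\right)^{(1+\alpha)/2}. \tag{9}$$

The mean is estimated as in Mason (2003). We have $EW_n(x)^2\le n^{-1}EK_h(x-X_1)^2\le\varepsilon f_h(x)$. So the mean value theorem, (H) and Jensen's inequality give

$$|ER_n|\le C\int_{\mathbb R}E|W_n(x)|^{1+\alpha}dx\le CC_\alpha\,\varepsilon^{(1+\alpha)/2}. \tag{10}$$

Add (9) and (10). The choice $m=2\lceil\log n\rceil$ yields the almost sure part of (4), as before. The choice $m=2$ yields the other part, because $h^{-\alpha}\le h^{-(1+\alpha)/2}$ for $h\le1$. □

## 3 Asymptotic Normality and Strong Consistency

To pass from the representation to limit theorems, it remains to treat the linear term. The next result is Theorem 2 of Mason (2003). Our proof does not need his extra condition that $\sup_{|y|\ge|x|}K(y)$ be integrable.

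**Theorem 2.** *Let (K.i) and (K.ii) hold, let $f\le M<\infty$, and let $h=h_n\to0$. If $R_n\to0$ a.s., then $T(\widehat f_h)\to T(f)$ a.s. If $R_n=o_p(n^{-1/2})$, then*

$$\sqrt n\,\{T(\widehat f_h)-T(f_h)\}\to_dN\big(0,\operatorname{Var}\Phi_1(f(X_1))\big).$$

**Remark 2.** Display (21) of Mason (2003) prints the almost sure limit as $\int\Phi_1(f)f$. It should read $T(f)$, in agreement with his display (39).

### 3.1 Proof of Theorem 2

Let $X,U,U'$ be independent, with densities $f,K,K$, and let $L=\max_{[0,M]}|\Phi_1|$. Put $Z_h(y)=E\Phi_1(f_h(y+hU))$. Then $|Z_h|\le L$ and

$$S_n(h)=n^{-1}\sum_{i=1}^n\{Z_h(X_i)-EZ_h(X)\}.$$

The function $\omega(t)=\int|f(y+t)-f(y)|\,dy$ is at most $2$ and tends to $0$ as $t\to0$. Since $f_h(x)=Ef(x-hU')$, bounded convergence gives

$$|T(f_h)-T(f)|\le L\,E\omega(hU')\to0,\qquad E|f_h(X+hU)-f(X)|\le M\,E\omega\big(h(U-U')\big)\to0. \tag{11}$$

Lemma 1 with $m=4$ shows that $\sum_nES_n(h_n)^4<\infty$, so $S_n(h_n)\to0$ a.s. Together with (1) and the first part of (11), this proves the first assertion.

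By the second part of (11), $\Phi_1(f_h(X+hU))\to\Phi_1(f(X))$ in probability, and hence in mean square, since these variables are bounded by $L$. Conditioning on $X$ shows that $Z_h(X)\to\Phi_1(f(X))$ in mean square. Consequently

$$E\left(\sqrt n\,S_n(h)-\frac1{\sqrt n}\sum_{i=1}^n\{\Phi_1(f(X_i))-E\Phi_1(f(X))\}\right)^2=\operatorname{Var}\{Z_h(X)-\Phi_1(f(X))\}\to0.$$

The second assertion now follows from the classical central limit theorem. □

## 4 Application to the Integrated Squared Density

For $\Phi(u)=u^2$, condition (H) holds with $\alpha=1$ and $C=2$, and $R_n=\int(\widehat f_h-f_h)^2$. The terms of Section 2.1 become

$$r_k=\int_{\mathbb R}Y_k^2\,dx,\qquad d_k=2\sum_{j<k}\int_{\mathbb R}Y_jY_k\,dx.$$

In this case the decomposition is the familiar one into a diagonal part and a degenerate $U$-statistic, as in Hall (1984). Under (K.i) and (K.ii), inequality (8) reads

$$\|R_n\|_m\le\frac{4\kappa(m+1)}{nh}$$

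for every density $f$, every $n\ge1$, every $h>0$ and every even $m\ge2$.

Suppose also that $f$ is bounded and $h_n\to0$. Theorems 1 and 2 then return Mason's conclusions for $T_2$. If $nh_n/\log n\to\infty$, then $T_2(\widehat f_h)\to T_2(f)$ a.s. If $\sqrt n\,h_n\to\infty$, then $\sqrt n\{T_2(\widehat f_h)-T_2(f_h)\}$ is asymptotically normal with mean zero and variance $4\{\int f^3-(\int f^2)^2\}$.
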